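# Eliciting Predictions with the Fewest Actions: Strictly Proper Decision Making in Analytic Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who pays for predictions about many actions can check only the prediction for the action it takes. Chen, Kash, Ruberry and Shnayder showed that, with finitely many actions and outcomes and unrestricted beliefs, a strictly proper decision market must give every action positive probability. They left infinite action and outcome spaces open. We extend their characterization to such spaces when beliefs form a finite-dimensional convex set. On compact metric spaces we also characterize the admissible decision rules when all continuous beliefs are possible.

Our main result determines exactly how many actions a decision maker must randomize over when beliefs form a finite-dimensional convex set and depend analytically on the action. A single expert can require far fewer actions than a market. If the probability of success is a quadratic polynomial in $m$ decision variables, a market needs $(m+1)(m+2)/2$ actions and an expert needs $m+1$. When the actions form a connected open set and the decision maker maximizes a bounded expected utility, both minima can be attained using only $\varepsilon$-optimal actions. The lower bound for an expert fails if "analytic" is weakened to "infinitely differentiable."

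*Key words and phrases:* decision markets, scoring rules, information elicitation, secant varieties

## 1. INTRODUCTION

Many decisions are a matter of degree. What should a product cost? Where along a highway should a warehouse go? An expert may know how the chance of success varies with the choice, but the decision maker will try one price or one site, and the rest of the forecast will never be tested.

Chen et al. [2012] characterized the ways of eliciting such a forecast when there are finitely many actions and outcomes and any forecast is possible. Their answer is that a market must be prepared to take every action, and that little is gained by consulting one expert instead. Their conclusion raises the case of infinitely many actions and outcomes, with facility location as an example. In such problems a forecast is usually a curve from some model, and this changes the answer.

Suppose the sites are the points $a\in(-1,1)$, and an expert believes that site $a$ succeeds with probability $Q_0+Q_1a$. Given a report $P=(P_0,P_1)$, build at $a=P_1/(1+P_0)$. Pay the expert $1+P_0$ on success, and charge $|P|^2/2$ in any case. The expected payment is
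$$Q_0+P\cdot Q-|P|^2/2,$$
which is uniquely maximized at $P=Q$. A deterministic decision has elicited the whole line, although outcomes at one site cannot distinguish the lines through a common point. The expert's choice of stake reveals the height of the line, and its choice of site reveals the slope.

We determine how far this effect goes. Call a finite-dimensional convex set of beliefs a *linear model*, and let $n$ be its dimension.

- **Markets.** In any linear model, a decision rule is part of a strictly proper pair exactly when each of its policies statistically identifies the belief (Theorem 4.1). For all continuous beliefs on compact metric spaces, the condition is that one measure of full support be absolutely continuous with respect to every policy (Theorem 4.3). Both conditions reduce to that of Chen et al. in their setting.
- **A single expert.** This is the main result. In a linear model that is analytic in the action, randomizing over $r$ actions elicits exactly $\tau_r$ dimensions of the belief, where $\tau_r$ is the maximal rank of an explicit matrix of values and first derivatives (Theorem 5.2). Strict properness is possible if and only if $\tau_r=n$. The lower bound holds at almost every belief and assumes no continuity or measurability in the report.
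- **Good decisions.** If in addition the actions form a connected open set, and the decision maker maximizes a bounded expected utility, then every action used can be $\varepsilon$-optimal. The expert's payment can be kept within $\varepsilon$ of the realized utility (Theorem 5.5).

Figure 1 gives the resulting counts for polynomial models.

| Decision variables | Degree | Actions for a market | Actions for an expert |
|---|---|---|---|
| $1$ | $D$ | $D+1$ | $\lceil (D+1)/2\rceil$ |
| $m$ | $1$ | $m+1$ | $1$ |
| $m$ | $2$ | $(m+1)(m+2)/2$ | $m+1$ |
| $2$ | $4$ | $15$ | $6$ |
| $10$ | $3$ | $286$ | $26$ |

*Fig. 1. The least number of actions over which a strictly proper decision maker can randomize, when there are two outcomes and the success probability is a polynomial on a bounded connected open set (Corollary 5.6).*

Counting parameters does not prove the lower bound. There are infinitely differentiable models, with one decision variable and arbitrarily large $n$, in which a deterministic rule is strictly proper for an expert (Proposition 5.7).

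## 2. BACKGROUND AND RELATED WORK

Hanson [1999] proposed decision markets, and Othman and Sandholm [2010] showed that deterministic decisions distort their incentives. Our starting point is the following result, whose terms are defined in Section 3.

**THEOREM 2.1 (CHEN ET AL. [2012], THEOREM 4.2).** *With finitely many actions and outcomes and unrestricted beliefs, a pair $(d,s)$ is strictly proper if and only if $d$ has full support and, for some strictly convex $g$ with subgradients $g^\star$,*
$$s(a,o,\mathbf d,P)=g(P)-\sum_{a',o'}g^\star_{a',o'}(P)P_{a',o'}+\frac{g^\star_{a,o}(P)}{\mathbf d_a}.$$

For a single expert, building on Chen and Kash [2011], they show that full support can fail only on a nowhere dense set of reports.

The convex representation of truthful scores [Gneiting and Raftery 2007] was extended to general affine scores by Frongillo and Kash [2021]. That representation does not say which decision rules can deliver the required subgradients. Azrieli et al. [2025] characterize what can be elicited with a fixed statistical experiment: the distribution of its outcome, and nothing more. Theorem 4.1 is a direct combination of the ideas in these two papers. Our single-expert results concern an experiment that varies with the report, so that their limit no longer applies.

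Several papers avoid full support by other means. Oesterheld and Conitzer [2020] let the decision maker follow an exactly optimal recommendation. They show that, with unrestricted beliefs, only the expected utility of the recommended action can be elicited along with it. York et al. [2021] use uncertainty about other agents' reports, Wang and Pfeiffer [2023] use a verifiable proxy, and Hudson [2024] uses competing experts who share a belief. Our main result uses one expert, one observed outcome and no prior. It relies on the structure of the beliefs instead.

The pooling of types along flat pieces of a convex function is familiar from multidimensional screening [Rochet and Choné 1998; Pass 2011] and from optimal transport between unequal dimensions [McCann and Pass 2018]. Lemma 5.4 is a statement of this kind for an arbitrary convex function. Its proof uses the following theorem (see Evans and Gariepy [1992], Section 6.4).

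**THEOREM 2.2 (ALEXANDROV).** *A convex function on an open convex subset of $\mathbb R^n$ has a second-order Taylor expansion at almost every point.*

Computing the dimension of a set of sums by adding tangent spaces, as we do in defining $\tau_r$, is the idea of Terracini [1911]. For polynomials the dimension is known (see Brambilla and Ottaviani [2008] for an exposition).

**THEOREM 2.3 (ALEXANDER AND HIRSCHOWITZ [1995]).** *Let $m,D\ge1$ and $n=\binom{m+D}{m}$. The polynomials of degree at most $D$ that vanish, together with their gradients, at $r$ general points of $\mathbb C^m$ form a space of dimension $\max\{0,n-r(m+1)\}$. The only exceptions, in which the dimension is larger, are $D=2$ with $2\le r\le m$, and*
$$(m,D,r)\in\{(2,4,5),(3,4,9),(4,3,7),(4,4,14)\}.$$

## 3. A FRAMEWORK FOR DECISION MAKING

This section carries the definitions of Chen et al. over to infinite spaces and describes what a decision policy can reveal.

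### 3.1. Models of Beliefs

Actions and outcomes lie in measurable spaces $\mathcal A$ and $\mathcal O$. Single actions are measurable, and the $\sigma$-algebra of $\mathcal O$ is countably generated. A *prediction* $Q$ assigns, measurably, a distribution $Q_a$ on $\mathcal O$ to each action $a$. Beliefs and reports belong to a set $\mathcal P$ of predictions. We write $\mathbb E_Q[c\mid a]=\int c\,dQ_a$.

*Definition 3.1 (Linear Model).* The set $\mathcal P$ is a linear model of dimension $n\ge1$ if it is the image, under an injective affine map, of a bounded convex subset of $\mathbb R^n$ with nonempty interior. We identify each prediction with its parameter, so that $\mathcal P\subset\mathbb R^n$.

Convexity is natural here, because an expert who is unsure between two predictions believes a mixture of them. For bounded measurable $c:\mathcal O\to\mathbb R$, the function $Q\mapsto\mathbb E_Q[c\mid a]$ is affine. We denote its slope by $\beta(a,c)\in\mathbb R^n$. The slope is linear in $c$, so
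$$\mathcal L_a=\{\beta(a,c): c\text{ bounded and measurable}\}$$
is a subspace of $\mathbb R^n$.

*Definition 3.2 (Analytic Model).* A linear model is analytic if two conditions hold.

1. $\mathcal A$ is a disjoint union of countably many *regions*, each a connected open subset of some $\mathbb R^m$ with $m\ge0$.
2. For every $Q$ and every bounded measurable $c$, the function $a\mapsto\mathbb E_Q[c\mid a]$ is real analytic on each region.

In an analytic model $\beta(a,c)$ is analytic in $a$. The definition covers polynomial and trigonometric response curves, splines with fixed knots, and polynomials on a closed box, whose regions are its open faces. It also covers the *finite model* of Chen et al., in which the regions are points and $n=|\mathcal A|(|\mathcal O|-1)$.

### 3.2. Decision Rules and Scores

A *decision rule* $d$ maps each report to a *policy*, which is a distribution on $\mathcal A$. The rule *uses at most $r$ actions* if each of its policies is concentrated on at most $r$ actions. These actions may vary with the report.

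A *decision scoring rule* pays $s(a,o,\mathbf d,P)\in\mathbb R$ for the report $P$ when the policy is $\mathbf d$, the action is $a$ and the outcome is $o$. We require it to be integrable under every belief, for each policy in the range of $d$. (Rules such as the logarithmic one are covered by removing the boundary from $\mathcal P$.) An expert who believes $Q$ maximizes the expected score
$$v(\mathbf d,Q,P)=\iint s(a,o,\mathbf d,P)\,Q_a(do)\,\mathbf d(da).$$

*Definition 3.3 (Proper for an Expert).* A pair $(d,s)$ is proper for an expert if $v(d(Q),Q,Q)\ge v(d(P),Q,P)$ for all $P,Q$. It is strictly proper for an expert if the inequality is strict whenever $P\ne Q$.

In a market, later traders determine the policy. Following Chen et al., we therefore ask for more.

*Definition 3.4 (Strictly Proper Pair).* A pair $(d,s)$ is strictly proper if $v(\mathbf d,Q,P)$ is the same for all $\mathbf d$ in the range of $d$, and is uniquely maximized over $P$ at $P=Q$.

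### 3.3. What a Policy Reveals

**LEMMA 3.5.** *In a linear model, let $(\mu_Q)_{Q\in\mathcal P}$ be probability measures that depend affinely on $Q$, and let $\mathcal E$ be an algebra generating their $\sigma$-algebra. Let $\mathcal L$ be the span of the slopes of the functions $Q\mapsto\mu_Q(E)$ for $E\in\mathcal E$. Then $\mu_Q=\mu_{Q'}$ if and only if $Q-Q'\perp\mathcal L$. If $f$ is integrable under every $\mu_Q$, the slope of $Q\mapsto\int f\,d\mu_Q$ lies in $\mathcal L$.*

PROOF. The first claim holds because probability measures that agree on $\mathcal E$ are equal. For the second, take $x\perp\mathcal L$ and an interior point $Q$. Then $\mu_{Q+tx}=\mu_Q$ for small $t$, so the slope is orthogonal to $x$. □

Taking $\mu_Q=Q_a$ gives $\mathcal L=\mathcal L_a$. Taking $\mu_Q$ to be the joint law of $(a,o)$ under a policy $\mathbf d$ gives a subspace $\mathcal L_{\mathbf d}$. If $\mathbf d$ has finite support $\{a_1,\dots,a_r\}$, then
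$$\mathcal L_{\mathbf d}=\mathcal L_{a_1}+\dots+\mathcal L_{a_r}.\tag{1}$$

We call $\mathbf d$ *identifying* if distinct beliefs give distinct laws of $(a,o)$. Equivalently, $\mathcal L_{\mathbf d}=\mathbb R^n$. In that case, choose bounded functions of $(a,o)$ whose expectations have the coordinate vectors as slopes, and subtract the intercepts. This gives a bounded *unbiased estimator* $\widehat Q_{\mathbf d}(a,o)\in\mathbb R^n$, whose expectation under each belief $Q$ is $Q$. We fix one for each identifying policy.

## 4. STRICTLY PROPER DECISION MARKETS

We give two extensions of Theorem 2.1. They show that, outside the finite model, full support is neither necessary nor sufficient.

### 4.1. Linear Models Require Identification

**THEOREM 4.1 (CHARACTERIZATION FOR LINEAR MODELS).** *In a linear model, $(d,s)$ is strictly proper if and only if every policy $\mathbf d$ in the range of $d$ is identifying and, for these policies,*
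$$s(a,o,\mathbf d,P)=g(P)+g^\star(P)\cdot\big(\widehat Q_{\mathbf d}(a,o)-P\big)+z(a,o,\mathbf d,P).\tag{2}$$
*Here $g$ is strictly convex, $g^\star(P)$ is a subgradient of $g$ at $P$, and $z(\cdot,\cdot,\mathbf d,P)$ has expectation zero under $\mathbf d$ and every belief.*

PROOF. If (2) holds, then $v(\mathbf d,Q,P)=g(P)+g^\star(P)\cdot(Q-P)$. This does not depend on $\mathbf d$. By strict convexity it is less than $g(Q)$ unless $P=Q$.

Conversely, let the pair be strictly proper. Two beliefs that give the same law under $\mathbf d$ assign the same expected score to every report. They therefore have the same unique best report and are equal. So $\mathbf d$ is identifying.

Put $g(P)=v(\mathbf d,P,P)$, and let $g^\star(P)$ be the slope of the affine function $v(\mathbf d,\cdot,P)$. Neither depends on $\mathbf d$. Strict properness says that
$$g(Q)>g(P)+g^\star(P)\cdot(Q-P)\quad\text{for }Q\ne P.$$
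Averaging this over the endpoints of a segment through $P$ shows that $g$ is strictly convex. Finally, $s$ and the sum of the first two terms in (2) have the same expectation under every belief. Their difference is the required $z$. □

In the finite model, omit one outcome to obtain coordinates. A policy is identifying exactly when it has full support, and $\widehat Q_{\mathbf d}(a,o)$ has the entry $1/\mathbf d_a$ in coordinate $(a,o)$ and zeros elsewhere. This is Theorem 2.1. The term $z$ is then a fair lottery on the action, as in Wang and Pfeiffer [2021]. It amounts to adding policy-dependent constants to the rows of the subgradient.

Let $r_{\mathrm M}$ be the least $r$ for which some $r$ actions satisfy $\mathcal L_{a_1}+\dots+\mathcal L_{a_r}=\mathbb R^n$. Distinct parameters give distinct predictions, so the spaces $\mathcal L_a$ span $\mathbb R^n$ and $r_{\mathrm M}\le n$.

**COROLLARY 4.2 (ACTIONS NEEDED BY A MARKET).** *In a linear model, a strictly proper pair using at most $r$ actions exists if and only if $r\ge r_{\mathrm M}$. If the model is analytic with one region, the $r_{\mathrm M}$ actions for each report $P$ can be chosen in any prescribed nonempty open set $\mathcal N(P)\subset\mathcal A$.*

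PROOF. The first claim follows from (1) and Theorem 4.1, with $g(P)=|P|^2$ for existence. For the second, take $r_{\mathrm M}$ actions and a basis of $\mathbb R^n$ consisting of vectors $\beta(a_{i(l)},c_l)$, $l=1,\dots,n$. Hold the $c_l$ fixed. The determinant of these vectors is analytic and not identically zero on the connected set $\mathcal A^{r_{\mathrm M}}$. It is therefore nonzero somewhere on $\mathcal N(P)^{r_{\mathrm M}}$. Let $d(P)$ be uniform on the actions of such a tuple. □

### 4.2. Continuous Beliefs Require a Common Measure

**THEOREM 4.3 (CHARACTERIZATION FOR CONTINUOUS BELIEFS).** *Let $\mathcal A$ and $\mathcal O$ be compact metric spaces with $|\mathcal O|\ge2$. Let $\mathcal P$ contain exactly the predictions for which $a\mapsto Q_a$ is weakly continuous. A decision rule is part of a strictly proper pair if and only if some probability measure $\mu$ of full support on $\mathcal A$ is absolutely continuous with respect to every policy in its range.*

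PROOF. Suppose $\mu$ exists, and let $h_{\mathbf d}$ be its density with respect to $\mathbf d$. Choose continuous functions $c_k:\mathcal O\to[0,1]$, $k\ge1$, whose expectations determine a distribution. Weight a mixture of quadratic rules by the density:
$$s(a,o,\mathbf d,P)=-h_{\mathbf d}(a)\sum_k2^{-k}\big(c_k(o)-\mathbb E_P[c_k\mid a]\big)^2.$$
The expected score is an integral against $\mu$, so it does not depend on $\mathbf d$. The loss from reporting $P$ instead of $Q$ is
$$\int\sum_k2^{-k}\big(\mathbb E_Q[c_k\mid a]-\mathbb E_P[c_k\mid a]\big)^2\mu(da).$$
If $P\ne Q$, the integrand is continuous, nonnegative and not identically zero. The loss is then positive.

Conversely, let $(d,s)$ be strictly proper, and fix distinct outcomes $o_0,o_1$. Identify a continuous $f:\mathcal A\to[0,1]$ with the belief that gives probability $f(a)$ to $o_1$ and the rest to $o_0$. Define the finite signed measure
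$$\nu_P(da)=\big(s(a,o_1,\mathbf d,P)-s(a,o_0,\mathbf d,P)\big)\,\mathbf d(da).$$
Then $\int f\,d\nu_P=v(\mathbf d,f,P)-v(\mathbf d,0,P)$ is independent of $\mathbf d$ for every $f$. Hence $\nu_P$ is independent of $\mathbf d$, and so it is absolutely continuous with respect to every policy in the range.

Let $\mathcal N_1,\mathcal N_2,\dots$ be a base of nonempty open sets, and choose $f_k\ne0$ vanishing outside $\mathcal N_k$. Add the two strict incentive inequalities between the beliefs $f_k$ and $0$. The result is $\int f_k\,d(\nu_{f_k}-\nu_0)>0$. Thus the total variation measure $|\nu_{f_k}-\nu_0|$ gives positive mass to $\mathcal N_k$. Normalize these measures, and let $\mu$ be a mixture of them with positive weights. □

For example, on $[0,1]$ no strictly proper pair can use both the uniform policy and a policy concentrated on the rationals, even if both have full support.

## 5. WORKING WITH ONE EXPERT

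A single expert's report moves the policy, and the expert takes this into account. In this section the model is analytic, except in Section 5.4.

### 5.1. How Much $r$ Actions Can Elicit

Changing the payment at an action moves the slope of the expected score within $\mathcal L_a$. Changing the action moves it in further directions.

*Definition 5.1 (Tangent Rank).* For an action $a$ in a region of dimension $m$ and a bounded measurable $c$, let
$$\mathcal T(a,c)=\mathcal L_a+\operatorname{span}\{\partial_1\beta(a,c),\dots,\partial_m\beta(a,c)\},$$
where the derivatives are taken in $a$. Let
$$\tau_r=\max_{a_1,c_1,\dots,a_r,c_r}\dim\big(\mathcal T(a_1,c_1)+\dots+\mathcal T(a_r,c_r)\big),$$
and let $r_{\mathrm E}$ be the least $r$ with $\tau_r=n$.

Clearly $r_{\mathrm E}\le r_{\mathrm M}$. For a pair that is proper for an expert, let $\mathcal C(P)$ be the set of beliefs for which $P$ is an optimal report. This is a convex set containing $P$, and it describes what the report leaves undetermined. The pair is strictly proper for an expert exactly when $\mathcal C(P)=\{P\}$ for all $P$.

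**THEOREM 5.2 (ACTIONS NEEDED BY AN EXPERT).** *Consider an analytic model of dimension $n$, and let $r\ge1$.*

*(i) For every pair that is proper for an expert, the following holds for all $P$ outside a Lebesgue null set. If $d(P)$ is concentrated on at most $r$ actions, then $\dim\mathcal C(P)\ge n-\tau_r$.*

*(ii) Some pair that is proper for an expert uses at most $r$ actions, has bounded scores, and satisfies $\dim\mathcal C(P)\le n-\tau_r$ for every $P$.*

*In particular, a pair that is strictly proper for an expert and uses at most $r$ actions exists if and only if $r\ge r_{\mathrm E}$. Every pair that is strictly proper for an expert randomizes over at least $r_{\mathrm E}$ actions at almost every report.*

Thus a deterministic rule can be strictly proper for an expert exactly when $\tau_1=n$. In the finite model there are no derivatives and $r_{\mathrm E}=r_{\mathrm M}=|\mathcal A|$. This explains why one expert and a market behave so similarly there.

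Part (i) rests on two lemmas, which are proved in the appendix. The first is a standard fact about analytic maps. The second is the main step.

**LEMMA 5.3.** *Let $\Phi$ be a real analytic map from a second countable analytic manifold to $\mathbb R^n$, with rank at most $\tau$ everywhere. Its image is covered by countably many embedded analytic submanifolds of dimension at most $\tau$.*

**LEMMA 5.4 (FLAT DIRECTIONS).** *Let $g$ be convex on an open convex set $\Omega\subset\mathbb R^n$, and let $\mathcal M\subset\mathbb R^n$ be an embedded $C^2$ submanifold of dimension $k<n$. For almost every $x$ at which $g$ is differentiable and $\nabla g(x)\in\mathcal M$, the convex set*
$$\mathcal F(x)=\{y\in\Omega:g(y)=g(x)+\nabla g(x)\cdot(y-x)\}$$
*has dimension at least $n-k$.*

PROOF OF THEOREM 5.2(i). We may assume $\tau_r<n$. Let $\Sigma_r$ be the union of all subspaces $\mathcal L_{a_1}+\dots+\mathcal L_{a_r}$. We first cover $\Sigma_r$ by manifolds.

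Let $e_1,e_2,\dots$ be the indicator functions of a countable algebra that generates the $\sigma$-algebra of $\mathcal O$. By Lemma 3.5, the vectors $\beta(a,e_k)$ span $\mathcal L_a$. So $\Sigma_r$ is the union of the images of the analytic maps
$$\Phi(a_1,\dots,a_r,x)=\sum_{i=1}^r\sum_{k=1}^Kx_{ik}\,\beta(a_i,e_k).$$
There is one map for each $K$ and each choice of $r$ regions, so there are countably many. Put $c_i=\sum_kx_{ik}e_k$. Every partial derivative of $\Phi$ lies in $\sum_i\mathcal T(a_i,c_i)$, so $\Phi$ has rank at most $\tau_r$. By Lemma 5.3, countably many submanifolds of dimension at most $\tau_r$ cover $\Sigma_r$.

Now let $g(Q)=v(d(Q),Q,Q)$. By properness, $g$ is the maximum of the affine functions $v(d(P),\cdot,P)$. It is therefore convex, and the slope of $v(d(P),\cdot,P)$ is a subgradient at $P$. Discard three null sets: the boundary of $\mathcal P$, the points where $g$ is not differentiable, and the union of the exceptional sets of Lemma 5.4 over the covering submanifolds.

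Let $P$ be a remaining report with $d(P)$ concentrated on at most $r$ actions. The slope of $v(d(P),\cdot,P)$ is $\nabla g(P)$, and it lies in $\Sigma_r$ by Lemma 3.5 and (1). Hence $\dim\mathcal F(P)\ge n-\tau_r$. Every $Q\in\mathcal F(P)$ satisfies $v(d(P),Q,P)=g(Q)$, so $\mathcal F(P)\subset\mathcal C(P)$. □

For part (ii) we let the expert adjust a contract in $\tau_r$ directions, for a quadratic fee.

PROOF OF THEOREM 5.2(ii). Write $\tau=\tau_r$. A *contract* is a tuple $y=(a_1,c_1,\dots,a_r,c_r)$ of actions and bounded measurable payment functions. It is carried out by drawing $i$ uniformly, taking $a_i$ and paying $c_i(o)$. Its expected payment, and the slope of that payment in $Q$, are
$$W(Q,y)=\frac1r\sum_i\mathbb E_Q[c_i\mid a_i],\qquad b(y)=\frac1r\sum_i\beta(a_i,c_i).$$

A *direction* $\dot y=(\dot a_i,\dot c_i)_i$ moves each action within its region and adds a bounded function to each payment. The derivative of $b$ along $\dot y$ is
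$$\frac1r\sum_i\Big(\beta(a_i,\dot c_i)+\sum_l\dot a_{i,l}\,\partial_l\beta(a_i,c_i)\Big).\tag{3}$$
These derivatives fill the space $\sum_i\mathcal T(a_i,c_i)$. Call $y$ *regular* if this space has dimension $\tau$. Regular contracts exist by the definition of $\tau$.

Take any nonempty finite list $y^1,\dots,y^N$ of regular contracts. One is enough here, and the next theorem will use more. For each $j$, choose directions $\dot y^j_1,\dots,\dot y^j_\tau$ with linearly independent derivatives (3), and put
$$y^j(w)=y^j+\sum_{l=1}^\tau w_l\,\dot y^j_l.$$
Choose $\delta>0$ so small that, for all $j$ and $|w|\le\delta$, the actions stay in their regions and the $n\times\tau$ Jacobian $J_j(w)$ of $w\mapsto b(y^j(w))$ has rank $\tau$.

Since $\mathcal P$ is bounded, some $\Lambda$ bounds $|\nabla_wW(Q,y^j(w))|$ for all $Q$, $j$ and $|w|\le\delta$. Fix $\kappa>\Lambda/\delta$ and define
$$G(Q,j,w)=W(Q,y^j(w))-\kappa|w|^2.$$
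For each report $P$, choose $(j(P),w(P))$ maximizing $G(P,j,w)$ over all $j$ and $|w|\le\delta$. Comparison with $w=0$ gives $\kappa|w(P)|^2\le\Lambda|w(P)|$. Hence
$$|w(P)|<\delta,\qquad \kappa|w(P)|^2\le\Lambda^2/\kappa.\tag{4}$$

On receiving $P$, carry out the contract $y^{j(P)}(w(P))$ and charge the fee $\kappa|w(P)|^2$. If an action appears several times in the contract, pay the average of its payment functions, so that the score depends only on the action, the outcome and the report. This defines a pair with bounded scores that uses at most $r$ actions. Its expected score is $G(Q,j(P),w(P))$, which is maximized at $P=Q$ by construction.

Suppose $Q\in\mathcal C(P)$, and let $j=j(P)$. Then $w(P)$ maximizes both $G(Q,j,\cdot)$ and $G(P,j,\cdot)$, and by (4) it is an interior point. Subtracting the two first-order conditions gives
$$J_j(w(P))^{\mathsf T}(Q-P)=0.$$
So $\mathcal C(P)$ lies in an affine space of dimension $n-\tau$.

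If $r\ge r_{\mathrm E}$, this pair has $\mathcal C(P)=\{P\}$ for all $P$. Together with part (i) for $r=r_{\mathrm E}-1$, when that is positive, this proves the final assertions. □

### 5.2. Nearly Optimal Decision Making

So far we have ignored which actions are taken. Suppose the decision maker values an outcome distribution $q$ at
$$u(q)=\sup_{c\in\mathcal U}\int c\,dq,\tag{5}$$
where $\mathcal U$ is a nonempty, uniformly bounded family of measurable functions. A single function $c$ gives expected utility. For finite $\mathcal O$, (5) includes every Lipschitz convex utility. Put $u^*(P)=\sup_au(P_a)$, and call $a$ *$\varepsilon$-optimal* for $P$ if $u(P_a)\ge u^*(P)-\varepsilon$.

In a model with one region, the actions with $u(P_a)>u^*(P)-\varepsilon$ form a nonempty open set. By Corollary 4.2, a market can use only such actions. An expert is harder to handle, because the actions cannot be prescribed independently of the scores. Nevertheless, no additional action is needed.

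**THEOREM 5.5 (EVERY ACTION CAN BE NEARLY OPTIMAL).** *Consider an analytic model with one region, a utility of the form (5), $r\ge1$ and $\varepsilon>0$. The pair in Theorem 5.2(ii) can be chosen so that every action in the support of $d(P)$ is $\varepsilon$-optimal for $P$, for every $P$. If $\mathcal U=\{c\}$, the realized score can also be kept within $\varepsilon$ of $c(o)$.*

PROOF. Let $\eta=\varepsilon/6$. The functions $Q\mapsto\mathbb E_Q[c\mid a]$, for $a\in\mathcal A$ and $c\in\mathcal U$, form a bounded subset of the finite-dimensional space of affine functions on $\mathcal P$. Finitely many of them, given by $(a^j,c^j)$ for $j=1,\dots,N$, therefore form an $\eta$-net in the supremum norm. In particular,
$$\max_j\mathbb E_P[c^j\mid a^j]\ge u^*(P)-\eta\quad\text{for all }P.\tag{6}$$
Choose an open neighborhood $\mathcal N_j$ of $a^j$ on which $|\mathbb E_Q[c^j\mid a]-\mathbb E_Q[c^j\mid a^j]|<\eta$ for all $Q$. Say that a contract is *close to $j$* if its actions lie in $\mathcal N_j$ and each of its payment functions satisfies $\|c_i-c^j\|_\infty<\eta$. For such a contract,
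$$\big|W(Q,y)-\mathbb E_Q[c^j\mid a^j]\big|\le2\eta\quad\text{for all }Q.\tag{7}$$

We claim that some regular contract is close to $j$. Take any regular contract $(a_i',c_i')_i$, together with $\tau_r$ directions and a nonzero $\tau_r\times\tau_r$ minor of their derivatives (3). Keeping the directions fixed, evaluate this minor at the contract
$$\big(a_i,\;(1-t)c^j+tc_i'\big)_i.$$
The result is analytic on the connected set $\mathcal A^r\times\mathbb R$, and it is nonzero at $(a_1',\dots,a_r',1)$. So it cannot vanish identically on the open set where all $a_i\in\mathcal N_j$ and $|t|$ is small. Wherever it is nonzero the contract is regular, which proves the claim.

Apply the construction of Theorem 5.2(ii) to regular contracts $y^j$ close to $j$. Take $\delta$ small enough that every $y^j(w)$ with $|w|\le\delta$ is close to $j$. For a report $P$, write $j=j(P)$. By (7), the choice of $(j(P),w(P))$, and (6),
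$$\mathbb E_P[c^j\mid a^j]+2\eta\;\ge\;G(P,j,w(P))\;\ge\;\max_lW(P,y^l)\;\ge\;u^*(P)-3\eta.$$
Every action $a$ in the support of $d(P)$ lies in $\mathcal N_j$, so
$$u(P_a)\ge\mathbb E_P[c^j\mid a]\ge u^*(P)-6\eta.$$
If $\mathcal U=\{c\}$, then by (4) the score differs from $c(o)$ by at most $\eta+\Lambda^2/\kappa$. This is at most $\varepsilon$ for large $\kappa$. □

Taking $r=r_{\mathrm E}$, an arbitrarily small change to the contract that pays the expert the realized utility elicits the entire prediction. The tolerance $\varepsilon$ cannot in general be zero. If $r_{\mathrm E}>1$ and the best action is unique for a set of beliefs of positive measure, Theorem 5.2 rules this out.

With one more action, arbitrary preferences can be served in any analytic model. Let $a^*(P)$ be any desired action, and start with a pair that is strictly proper for an expert and uses at most $r_{\mathrm E}$ actions. For $0<\varepsilon<1$, let $d'(P)$ take $a^*(P)$ with probability $1-\varepsilon$ and follow $d(P)$ otherwise. Multiply the score at each action $a$ by the ratio of its probabilities under $d(P)$ and $d'(P)$. All expected scores are unchanged.

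### 5.3. Polynomial Models

**COROLLARY 5.6 (POLYNOMIAL SUCCESS PROBABILITIES).** *Let $m,D\ge1$, let $\mathcal A\subset\mathbb R^m$ be nonempty, bounded, open and connected, and let $\mathcal O=\{0,1\}$. Suppose the possible success probabilities are all polynomials of degree at most $D$ with values in $[0,1]$ on $\mathcal A$. Put $n=\binom{m+D}{m}$. Then $r_{\mathrm M}=n$, and*
$$r_{\mathrm E}=\begin{cases}m+1&\text{if }D=2,\\[2pt] \lceil n/(m+1)\rceil+1&\text{if }(m,D)\in\{(2,4),(3,4),(4,3),(4,4)\},\\[2pt] \lceil n/(m+1)\rceil&\text{otherwise.}\end{cases}$$

PROOF. Let $\phi(a)\in\mathbb R^n$ be the vector of monomials. Then $\beta(a,c)=(c(1)-c(0))\phi(a)$. Each $\mathcal L_a$ is a line, so $r_{\mathrm M}=n$.

The space $\mathcal T(a,c)$ is largest when $c(1)\ne c(0)$, and it is then spanned by $\phi(a)$ and its first derivatives. A polynomial is orthogonal to this space exactly when it vanishes at $a$ together with its gradient. Thus $\tau_r$ is the maximal rank of these conditions at $r$ points of $\mathcal A$. The minors of the corresponding matrix are polynomials in the points, so the maximal rank over $\mathcal A^r$ equals the generic rank over $(\mathbb C^m)^r$.

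By Theorem 2.3, $\tau_r=n$ exactly when $r(m+1)\ge n$ and $(m,D,r)$ is not exceptional. For $D=2$, the least such $r$ is $m+1$. In each of the other four exceptions the excluded value is $r=\lceil n/(m+1)\rceil$, and the next value works. □

### 5.4. Smoothness Is Not Enough

Definition 5.1 makes sense for any differentiable model, but the lower bound does not extend to smooth ones.

**PROPOSITION 5.7.** *For every $n$ there is a linear model of dimension $n$, with $\mathcal A=\mathbb R$, two outcomes and probabilities that are $C^\infty$ in the action, that has $\tau_1\le2$ and admits a deterministic pair that is strictly proper for an expert.*

The proof, given in the appendix, adapts the space-filling curve of Schoenberg [1938]. The subgradients selected by a strictly proper score can lie in a Cantor set so thin that a smooth curve passes through all of it.

## 6. CONCLUSION

The need to risk every action is the finite, unstructured case of a more general rule. In a linear model, a market must randomize over enough actions to identify the belief. In an analytic model, one expert needs only enough actions for the tangent spaces to span, and each smaller number of actions has an exact cost in dimensions left unelicited. On a connected open set of actions, with utilities of the form (5), both minima are compatible with always acting nearly optimally.

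We have assumed a risk-neutral expert whose belief lies in the model. The incentives in Theorem 5.5 are strict, but they may become weak as $\varepsilon$ shrinks, and we have not determined their best possible strength. The number of actions needed in nonconvex models, such as logistic regression, also remains open.

## APPENDIX

We now supply the three proofs deferred from Section 5.

### A.1. Proof of Lemma 5.3

We use induction on the dimension of the domain. A domain of dimension zero is countable. Otherwise, by passing to countably many charts, we may assume that the domain is a connected open subset of Euclidean space.

Let $k\le\tau$ be the maximal rank of $\Phi$. If $k=0$, the map is constant. If $k>0$, let $f$ be a $k\times k$ minor of the Jacobian that is not identically zero. On $\{f\ne0\}$ the rank equals $k$. By the constant rank theorem, each point of this set has a neighborhood whose image is an embedded analytic $k$-dimensional submanifold. Countably many of these neighborhoods cover $\{f\ne0\}$.

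At a zero $x$ of $f$, analyticity implies that some partial derivative of $f$ is nonzero. Taking one of least order shows that $x$ belongs to one of the countably many analytic hypersurfaces
$$\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}.$$
The restriction of $\Phi$ to each hypersurface has rank at most $\tau$, and the induction hypothesis applies. □

### A.2. Proof of Lemma 5.4

*Step 1: localization.* Near each of its points, $\mathcal M$ is the common zero set of $C^2$ functions $f_1,\dots,f_{n-k}$ with linearly independent gradients. So $\mathcal M$ is covered by countably many compact sets $\mathcal K$, each the intersection of $\mathcal M$ with a closed ball of diameter at most $1$ inside such a neighborhood. After rescaling the $f_i$, Taylor's theorem gives a constant $C>0$ such that, for all $p,q\in\mathcal K$,
$$|\nabla f_i(p)|\le1,\qquad|\nabla f_i(p)-\nabla f_i(q)|\le C|p-q|,\qquad|\nabla f_i(p)\cdot(q-p)|\le C|p-q|^2.\tag{8}$$

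For a positive integer $j$, let $\mathcal E$ be the set of points $x$ such that:

- $x$ is at distance more than $1/j$ from the complement of $\Omega$;
- $g$ is differentiable at $x$, and $\nabla g(x)\in\mathcal K$;
- $g(x+h)\le g(x)+\nabla g(x)\cdot h+\frac j2|h|^2$ whenever $|h|\le1/j$.

The gradient of a convex function is continuous on its Borel domain of definition, so $\mathcal E$ is Borel. By Theorem 2.2, these sets, over all $j$ and $\mathcal K$, cover almost every point with gradient in $\mathcal M$. It suffices to prove the conclusion almost everywhere on one set $\mathcal E$.

*Step 2: an inequality for gradients.* Let $x,y\in\mathcal E$ have gradients $p,q$, and put $h=(p-q)/j$. Then $|h|\le1/j$, and
$$g(x)+p\cdot(y+h-x)\le g(y+h)\le g(y)+q\cdot h+\tfrac j2|h|^2.$$
Rearranging gives $g(y)-g(x)-p\cdot(y-x)\ge|p-q|^2/(2j)$. Adding the same inequality with $x$ and $y$ exchanged yields
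$$(q-p)\cdot(y-x)\ge|p-q|^2/j.\tag{9}$$
In particular, $\nabla g$ is $j$-Lipschitz on $\mathcal E$.

*Step 3: flatness in one normal direction.* Fix $i$ and put $\nu(x)=\nabla f_i(\nabla g(x))$. This field is $jC$-Lipschitz on $\mathcal E$. Let
$$\mathcal B=\{x\in\mathcal E:\ x+t\nu(x)\notin\mathcal F(x)\text{ for all }0<t\le1/j\}.$$
Since $\mathcal F(x)$ is convex and contains $x$, it is enough to test rational $t$. So $\mathcal B$ is Borel. We show that it is null.

Suppose not, and take a compact $\mathcal B'\subset\mathcal B$ of positive volume. For $0<t<\min\{1/j,1/(jC)\}$, the continuous map $S_t(x)=x+t\nu(x)$ satisfies
$$|S_t(x)-S_t(y)|\ge(1-tjC)|x-y|.$$
Therefore $\operatorname{vol}S_t(\mathcal B')\ge(1-tjC)^n\operatorname{vol}\mathcal B'$. Both $\mathcal B'$ and $S_t(\mathcal B')$ lie in the closed $t$-neighborhood of $\mathcal B'$, whose volume tends to $\operatorname{vol}\mathcal B'$ as $t\to0$. For small $t$ the two sets must intersect.

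We obtain $x,y\in\mathcal B'$ with $y=x+t\nu(x)$. Let $p,q$ be their gradients. By (9) and (8),
$$|p-q|^2/j\;\le\;t\,\nabla f_i(p)\cdot(q-p)\;\le\;tC|p-q|^2.$$
Since $tjC<1$, this forces $p=q$. The subgradient inequalities at $x$ and at $y$ now give $g(y)=g(x)+p\cdot(y-x)$. Thus $y\in\mathcal F(x)$, contradicting $x\in\mathcal B$.

*Step 4: all normal directions.* Apply Step 3 for each $i=1,\dots,n-k$. For almost every $x\in\mathcal E$, the set $\mathcal F(x)$ contains a nontrivial segment from $x$ in each direction $\nabla f_i(\nabla g(x))$. These $n-k$ directions are linearly independent. □

### A.3. Proof of Proposition 5.7

For $x\in(0,1)$, let $x_1,x_2,\dots$ be the digits of the binary expansion of $x$ that does not end in all ones. Put $\psi(x)=\sum_{k\ge1}2^{-k^2}x_k$. Each weight exceeds the sum of the later weights, so $\psi$ is strictly increasing. On $\mathcal P=(0,1)^n$, the function
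$$g(Q)=\sum_{i=1}^n\int_0^{Q_i}\psi(x)\,dx$$
is therefore strictly convex, with subgradient $g^\star(P)=(\psi(P_1),\dots,\psi(P_n))$ at $P$.

Let $N=2^{n+1}$, and list the vectors of $\{0,1\}^n$ as $\xi^0,\dots,\xi^{2^n-1}$. Choose a $C^\infty$ function $\gamma:\mathbb R\to[0,1]^n$ of period $1$ that equals $\xi^l$ on $[2l/N,(2l+1)/N]$ for each $l$. Define
$$\phi(a)=\sum_{k\ge1}2^{-k^2}\gamma(N^{k-1}a).$$
This function is $C^\infty$, because $\sum_k2^{-k^2}N^{kj}<\infty$ for every $j$. Its values lie in $[0,1]^n$.

Given any sequence $l_1,l_2,\dots$ in $\{0,\dots,2^n-1\}$, put $a=\sum_k2l_kN^{-k}$. The fractional part of $N^{k-1}a$ is $2l_k/N$ plus a nonnegative tail of at most $(N-2)/(N(N-1))<1/N$. Hence
$$\phi(a)=\sum_{k\ge1}2^{-k^2}\xi^{l_k}.$$
It follows that the range of $\phi$ contains half of each coordinate vector. It also follows, by taking $\xi^{l_k}$ to be the vector of $k$th digits of $P$, that each $P$ has an action $a(P)$ with $\phi(a(P))=g^\star(P)$.

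Let $\mathcal O=\{0,1\}$, and let the belief $Q$ assign success probability $Q\cdot\phi(a)/n$ to action $a$. The range of $\phi$ spans $\mathbb R^n$, so this is a linear model of dimension $n$. Each $\mathcal T(a,c)$ lies in the span of $\phi(a)$ and $\phi'(a)$, so $\tau_1\le2$.

On receiving $P$, take the action $a(P)$ and pay $n\,o+g(P)-g^\star(P)\cdot P$ when the outcome is $o$. The expected score is $g(P)+g^\star(P)\cdot(Q-P)$, which is uniquely maximized at $P=Q$. □
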